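# The Price of a Fixed Design for Linear Functionals in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments for estimating a linear functional $\mathbf C\theta\in\mathbb R^p$ of an element of a reproducing kernel Hilbert space (RKHS) can be planned in advance or chosen adaptively. The information matrices used for planning do not depend on the responses, which suggests that adapting cannot save queries. We show that it can when the error must be certified with probability $1-\delta$, and we determine by how much. Over all kernels and functionals, and allowing a constant slack in accuracy, the largest saving over randomized fixed designs is a factor $(2+o(1))\log(1/\delta)/\log\log(1/\delta)$ for fixed $p$. It rises to order $\log(1/\delta)$ once $p\ge\log(1/\delta)$. At equal budgets and $p=1$, the largest ratio between the certified errors is of order $1/\sqrt{\delta\log(1/\delta)}$. Two batches of queries attain these gains.

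## 1 Introduction

An experimenter with a limited budget must decide whether to commit to all queries at the outset or to choose them as responses arrive. Commitment lets the experiments run in parallel, so it is useful to know the most it can cost.

We work in the model of Mutný and Krause (2022). A query $x\in\mathcal X$ returns
$$y=\theta^\top\Phi(x)+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2),\tag{1}$$
with independent noise and known $\sigma>0$. Here $\Phi$ is the feature map of a separable RKHS $\mathcal H_\kappa$. After a change of inner product, their constraint $\theta^\top\mathcal V_0\theta\le\lambda^{-1}$ reads $\|\theta\|\le1$. The target is $\mathbf C\theta$, where $\mathbf C:\mathcal H_\kappa\to\mathbb R^p$ is a known bounded linear operator, such as a gradient or a vector of integrals. Errors are measured in the Euclidean norm.

**Fixed or adaptive?** Mutný and Krause call a design *fixed* if its queries do not depend on the responses. They study confidence sets for both fixed and adaptive designs, and they stress that in an RKHS the bias cannot be ignored. They do not compare the budgets of the two kinds of design. We ask:

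> If an adaptive design certifies $\mathbf C\theta$ to accuracy $\varepsilon$ with probability $1-\delta$ using $T$ queries, how many queries does a fixed design need?

One might expect the answer $O(T)$, since the parameter set is an ellipsoid, the target is linear and the noise level is known. The true answer grows with the confidence level, at a rate that depends on $p$.

**Contributions.** **A)** We determine the largest factor by which adaptivity reduces the budget, up to universal constants for all $p$ and $\delta\le1/16$, and with the exact leading constant for fixed $p$. **B)** We determine the largest loss in accuracy of a fixed design that is given $r$ times the budget, up to universal constants when $p$ or $r$ is bounded. **C)** For the upper bounds, we convert any adaptive procedure into a median of ridge estimators on a random fixed design. **D)** For the lower bounds, we give explicit integration problems on which this conversion cannot be improved.

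## 2 Background and Related Work

**Linear estimators.** Let $\mathbf X:\mathcal H_\kappa\to\mathbb R^T$ stack the evaluation functionals of $T$ queries, and let $\mathbf L\in\mathbb R^{p\times T}$. The error of $\mathbf Ly$ is $\mathbf R\theta+\mathbf L\xi$, where $\mathbf R=\mathbf L\mathbf X-\mathbf C$ is the bias operator. For a given design and $p=1$, linear estimators are nearly minimax (Donoho, 1994). When the design is drawn at random, $\mathbf R\theta$ is random and may be heavy-tailed. Camilleri et al. (2021) combine random designs in an RKHS with robust mean estimators for this reason.

**Adaptivity: classical results.** For linear problems on symmetric convex sets with exact data, adaptivity improves the deterministic worst-case error by at most a factor of two (Bakhvalov, 1971; Gal and Micchelli, 1980). It does not help on average under Gaussian priors (Wasilkowski and Woźniakowski, 1984). Between Hilbert spaces, if *every* linear functional may be queried, adaptivity and randomization together gain only constant factors in error and budget (Novak, 1992).

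**Adaptivity: recent separations.** Heinrich (2024) proved that adaptivity helps randomized integration in mixed-norm spaces. Kunsch et al. (2024) and Kunsch and Wnuk (2026) found gaps for embeddings of sequence spaces. Krieg et al. (2025, 2026) bound the gain for arbitrary linear information. These results concern expected error, and in each separation the input norm or the output norm is not Hilbertian. In our setting both norms are Hilbertian, and the gap is governed by $\delta$. Our adaptive procedure first estimates local norms and then allocates samples. This scheme is taken from Heinrich (2024) and goes back to Neyman (1934).

**Confidence.** Medians raise constant confidence to $1-\delta$ at a cost of $O(\log(1/\delta))$ repetitions (Nemirovsky and Yudin, 1983; Hsu and Sabato, 2016). Kunsch and Rudolf (2019) find the optimal dependence on $\delta$ for integration in isotropic Sobolev spaces, where non-adaptive methods attain it. We know of no earlier result on the largest gain from adaptivity as a function of $\delta$.

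## 3 Accuracy and Budget

A *problem* is a tuple $(\mathcal H_\kappa,\Phi,\mathbf C,\sigma)$. A *procedure* with budget $T\ge1$ draws a seed $\omega$, makes at most $T$ queries $x_t=x_t(\omega,y_1,\dots,y_{t-1})$, and returns an estimate $\hat\psi(\omega,y)$. All maps are measurable. The procedure is *fixed* if its queries depend on $\omega$ alone. Fixed procedures may therefore randomize and use nonlinear estimators.

**Definition 1 (Accuracy).** A procedure is *$(\varepsilon,\delta)$-accurate* if $\mathbb P_\theta(\|\hat\psi-\mathbf C\theta\|>\varepsilon)\le\delta$ for all $\|\theta\|\le1$.

Let $T_{\rm ad}(\varepsilon,\delta)$ be the least budget of such a procedure, and let $e_{\rm ad}(T,\delta)$ be the infimum of the $\varepsilon$ attainable with budget $T$. Define $T_{\rm fix}$ and $e_{\rm fix}$ in the same way using fixed procedures.

**Definition 2 (Price of a fixed design).** For a slack $K\ge1$ and an integer $r\ge1$, let
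$$G(p,\delta,K)=\sup\frac{T_{\rm fix}(K\varepsilon,\delta)}{T_{\rm ad}(\varepsilon,\delta)},\qquad \rho(p,\delta,r)=\sup\frac{e_{\rm fix}(rT,\delta)}{e_{\rm ad}(T,\delta)}.$$
The suprema run over all problems with $p$ outputs, and over all $\varepsilon>0$ or $T$ for which the denominator is finite and positive.

Throughout, $0<\delta\le1/16$, logarithms are natural, and
$$\ell=\log(1/\delta),\qquad \beta=1+\ell/p .$$

**Theorem 1 (Price – Budget).** *Let $\Lambda=K^2\beta$. For all $K\ge64$, with universal constants,*
$$G(p,\delta,K)\asymp1+\frac{\ell}{\log\Lambda}.$$
*Moreover, as $\Lambda\to\infty$, uniformly over $p$, $\delta$ and $K\ge16$,*
$$G(p,\delta,K)=(2+o(1))\frac{\ell}{\log\Lambda}+O(1).$$

For fixed $p$ and $K$, the price is thus $(2+o(1))\ell/\log\ell$ as $\delta\to0$. For $p\ge\ell$ and fixed $K\ge64$, it is $\Theta(\ell)$.

**Theorem 2 (Price – Accuracy).** *With $h=\lceil r/2\rceil$,*
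$$\max\left\{1,\ \frac{\delta^{-1/(2h)}}{3900\sqrt{\beta\min(p,4h+1)}}\right\}\le\rho(p,\delta,r)\le8+\frac{24\,\delta^{-1/(2h)}}{\sqrt\beta}.$$
*In particular, $\rho(1,\delta,r)\asymp1+\delta^{-1/(2\lceil r/2\rceil)}/\sqrt{\log(1/\delta)}$, uniformly in $r$ and $\delta$.*

Doubling the budget therefore leaves the order of the worst-case loss unchanged, while tripling it replaces $\delta^{-1/2}$ by $\delta^{-1/4}$. Both theorems follow from the results of the next two sections, as shown in Appendix C.

## 4 Fixed Designs and their Guarantees

Suppose in this section that some $(\varepsilon,\delta)$-accurate procedure has budget $T$. We first test it against Gaussian priors that leave the unit ball with probability at most $\delta$. Appendix A contains the proofs.

**Lemma 1 (Flat priors).** *Let $\mathbf\Sigma\succeq0$ satisfy $\operatorname{Tr}\mathbf\Sigma\le1$ and $\|\mathbf\Sigma\|\le1/\ell$. There is a pair $(\mathbf X,\mathbf L)$ with $T$ queries such that $\mathbf E=\mathbf R\mathbf\Sigma\mathbf R^\top+\sigma^2\mathbf L\mathbf L^\top$ satisfies*
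$$\|\mathbf E\|\le10\varepsilon^2/\ell,\qquad\operatorname{Tr}\mathbf E\le25\varepsilon^2/\beta .$$

The map $\mathbf L$ is a ridge estimator whose regularizer is determined by $\mathbf\Sigma$. Next we remove the dependence on $\mathbf\Sigma$ by randomizing, following the minimax principle for Monte Carlo methods (Mathé, 1993). The main step is to cap the spectrum of an arbitrary prior at $1/\ell$. The capped directions contribute an error that is *always* $O(\varepsilon)$, and the other directions contribute a small second moment.

**Proposition 3 (Ridge – Random Design).** *There is a finitely supported distribution over pairs $(\mathbf X,\mathbf L)$ with $T$ queries such that, for all $\|\theta\|\le1$,*
$$\mathbb E\big(\|\mathbf Ly-\mathbf C\theta\|-4\varepsilon\big)_+^2\le\mathbb E\Big[\big(\|\mathbf R\theta\|-4\varepsilon\big)_+^2+\sigma^2\|\mathbf L\|_F^2\Big]\le\frac{36\varepsilon^2}{\beta}.\tag{2}$$

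At accuracy $K\varepsilon$, a single draw thus fails with probability $O(1/\Lambda)$. This is why a median needs only about $2\ell/\log\Lambda$ draws.

**Theorem 4 (Median of Ridge – Fixed Design).** *Let $h\ge1$ be an integer. Draw $2h-1$ independent pairs from Proposition 3, make all their queries, and return the center of a smallest ball containing $h$ of the estimates. This fixed procedure has budget $(2h-1)T$ and is $(K\varepsilon,\delta)$-accurate with $K=8+24\,\delta^{-1/(2h)}/\sqrt\beta$.*

## 5 Adaptive Designs and a Separation

### 5.1 An integration problem

Fix integers $p,h\ge1$ and reals $a\ge1$ and $\eta\in(0,1/2]$. Let $s$ be the least power of two with
$$\eta s\ge128ah\qquad\text{and}\qquad\eta s\ge256\lceil\log_2(4ps^7/\delta)\rceil.\tag{3}$$
There are $p$ *regions*. Each region has $s^7$ *blocks*, each block has $s$ *strata*, and each stratum has $N=s^4$ *sites*. So there are $J=ps^7$ blocks of $D=s^5$ sites each, and $n=Js$ strata.

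The parameter is $\theta=(\mu,u)\in\mathbb R^n\times\mathbb R^{nN}$, with the Euclidean norm. It consists of a level $\mu_j$ for each stratum and a deviation $u_x$ for each site. Write $u_b\in\mathbb R^D$ for the restriction of $u$ to block $b$. The set $\mathcal X$ consists of the sites and the *probes* $(b,g)$, and $f=\theta^\top\Phi$ is given by
$$f(x)=\mu_j+u_x\quad(x\text{ in stratum }j),\qquad f(b,g)=D^{-1/2}g^\top u_b\quad(g\in\mathcal G).$$
Here $\mathcal G\subset\{\pm1\}^D$ is the nearly orthogonal family of Lemma 2 in Appendix D. The features span the parameter space, so this is an RKHS, and $\kappa(x,x)\le2$. The target is the vector of regional integrals
$$(\mathbf C\theta)_i=N^{-1/2}\sum_{\text{sites }x\text{ in region }i}f(x).$$

### 5.2 Two batches against one

**Theorem 5 (Separation).** *The following hold for this problem.*

1. *Suppose $\sigma^{-1}\ge n\sqrt{2N\log(16n/\delta)}$. Then a procedure with two batches and budget at most $(1+\eta)n$ is $(\varepsilon,\delta)$-accurate for $\varepsilon=13\sqrt{\beta\min(p,1/\eta)}$.*
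2. *For every noise level and every fixed procedure with budget at most $(1-\eta)(2h+1)n$, some $\|\theta\|\le1$ satisfies*
$$\mathbb P_\theta\big(\|\hat\psi-\mathbf C\theta\|>a\big)\ge\frac{\eta}{16}(33a)^{-2h}.$$

The proof is in Appendix B. The idea is that the norm constraint allows one stratum to contain outliers of size about $a$, on the scale of the target, with frequency about $a^{-2}$. A fixed design leaves some strata with only $2h$ samples. With probability about $a^{-2h}$, half of these are outliers, and the probes cannot tell which half. An adaptive design uses the probes to find the blocks that may contain outliers and then samples those blocks more heavily.

## 6 Bias, Noise and Dimensions

The dimension, the number of available queries and the required $1/\sigma$ in Theorem 5 are all polynomial in $p,a,h,\ell$ and $1/\eta$. For fixed $p$ and $K$, the saving in Theorem 1 is therefore attained at budgets polylogarithmic in $1/\delta$.

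The gain comes from the bias, whose variability under a random design depends on $\theta$ and can be learned. For a scalar functional, the next result shows that small noise is necessary.

**Proposition 6 (Linear Estimator – Deterministic Design).** *Let $p=1$ and $\sup_x\kappa(x,x)\le S\sigma^2$. If some $(\varepsilon,\delta)$-accurate procedure has budget $T$, then a deterministic fixed design with budget $T$ and a linear estimator is $\big((20+6\sqrt{S/\ell})\,\varepsilon,\ \delta\big)$-accurate.*

When $S=O(\ell)$, deterministic designs with linear estimators, the class that Mutný and Krause optimize, are thus optimal up to a constant factor in accuracy among all procedures.

## 7 Conclusion

We determined the worst-case cost of committing to a design when a linear functional of an RKHS element must be certified with high probability. The cost is unbounded as $\delta\to0$, two batches suffice to incur it, and a median of ridge estimators never pays asymptotically more.

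Three limitations remain. The extremal kernels are built for the purpose and depend on $\delta$. Proposition 3 gives no efficient algorithm. The two bounds in Theorem 2 differ by a factor of order $\sqrt{\min(p,r)}$.

---

# Supplementary Material

## A Fixed Designs: Proofs

### A.1 Proof of Lemma 1

Draw $\theta\sim\mathcal N(0,\mathbf\Sigma/5)$. Since $\operatorname{Tr}\mathbf\Sigma^2\le1/\ell$, Lemma 3 with $x=\ell$ gives
$$\mathbb P(\|\theta\|>1)=\mathbb P(5\|\theta\|^2>1+2+2)\le\delta .$$
Under this prior, the procedure therefore errs by more than $\varepsilon$ with probability at most $2\delta$.

Given $\omega$, the likelihood is $\prod_t\varphi_\sigma(y_t-\theta^\top\Phi(x_t))$, where $\varphi_\sigma$ is the noise density. The posterior is thus the same as if the realized design $\mathbf X$ had been fixed. In particular, $\mathbf C\theta$ is conditionally Gaussian with mean $\mathbf Ly$ and covariance $\mathbf\Gamma$, where
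$$\mathbf L=\mathbf C\mathbf\Sigma\mathbf X^\top(\mathbf X\mathbf\Sigma\mathbf X^\top+5\sigma^2\mathbf I)^{-1},\qquad\mathbf\Gamma=\tfrac15\mathbf R\mathbf\Sigma\mathbf R^\top+\sigma^2\mathbf L\mathbf L^\top .$$
Fix a history $(\omega,y)$ whose conditional failure probability is at most $2\delta$. Given this history, $W=\mathbf C\theta-\hat\psi$ is Gaussian with covariance $\mathbf\Gamma$, and $\mathbb P(\|W\|>\varepsilon)\le2\delta\le1/8$.

*Operator norm.* For independent standard normals $Z,Z'$,
$$2\,\mathbb P(|Z|>t)\ge\mathbb P(Z^2+Z'^2>2t^2)=e^{-t^2}.$$
Project $W$ on a top eigenvector of $\mathbf\Gamma$. A nonzero mean only increases the two-sided tail, so $2\delta\ge\frac12\exp(-\varepsilon^2/\|\mathbf\Gamma\|)$ whenever $\mathbf\Gamma\ne0$. Since $\ell-\log4\ge\ell/2$, we get $\|\mathbf\Gamma\|\le2\varepsilon^2/\ell$.

*Trace.* Each coordinate satisfies $\mathbb EW_i^4\le3(\mathbb EW_i^2)^2$, so Minkowski's inequality gives $\mathbb E\|W\|^4\le3(\mathbb E\|W\|^2)^2$. Unless $W=0$, the Paley–Zygmund inequality yields
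$$\mathbb P\big(\|W\|^2>\tfrac13\mathbb E\|W\|^2\big)\ge\tfrac4{27}>\tfrac18 .$$
Hence $\operatorname{Tr}\mathbf\Gamma\le\mathbb E\|W\|^2\le3\varepsilon^2$.

Together these give $\beta\operatorname{Tr}\mathbf\Gamma\le\operatorname{Tr}\mathbf\Gamma+\ell\|\mathbf\Gamma\|\le5\varepsilon^2$. The lemma follows from $\mathbf E\preceq5\mathbf\Gamma$. ∎

### A.2 Proof of Proposition 3

Let $\mathcal B$ be the unit ball with the weak topology, which is compact and metrizable. For each pair $(\mathbf X,\mathbf L)$, put
$$F_{\mathbf X,\mathbf L}(\theta)=(\|\mathbf R\theta\|-4\varepsilon)_+^2+\sigma^2\|\mathbf L\|_F^2 .$$
This function is continuous on $\mathcal B$ because $\mathbf R$ has finite rank.

*Every prior admits a good pair.* Let $\pi$ be a Borel probability measure on $\mathcal B$ and let $\mathbf M=\int\theta\theta^\top d\pi$, so that $\operatorname{Tr}\mathbf M\le1$. Let $\mathbf P$ project on the eigenspaces of $\mathbf M$ with eigenvalue above $1/\ell$, and set
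$$\mathbf\Sigma=\mathbf P/\ell+(\mathbf I-\mathbf P)\mathbf M(\mathbf I-\mathbf P).$$
Then $\mathbf\Sigma\preceq\mathbf M$ and $\|\mathbf\Sigma\|\le1/\ell$, so Lemma 1 supplies a pair $(\mathbf X,\mathbf L)$. From $\mathbf R\mathbf P\mathbf R^\top/\ell\preceq\mathbf E$ we get $\|\mathbf R\mathbf P\|\le\sqrt{10}\,\varepsilon<4\varepsilon$. Hence $(\|\mathbf R\theta\|-4\varepsilon)_+\le\|\mathbf R(\mathbf I-\mathbf P)\theta\|$ on $\mathcal B$, and
$$\int F_{\mathbf X,\mathbf L}\,d\pi\le\operatorname{Tr}\mathbf E\le25\varepsilon^2/\beta.\tag{4}$$

*One mixture works for all $\theta$.* Consider the open convex set $U=\{F\in C(\mathcal B):\max F<36\varepsilon^2/\beta\}$. Suppose it misses the convex hull of the functions $F_{\mathbf X,\mathbf L}$. By the Hahn–Banach and Riesz theorems, some nonzero signed measure $\pi$ satisfies $\int F\,d\pi\le\int F_{\mathbf X,\mathbf L}\,d\pi$ for all $F\in U$ and all pairs.

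The set $U$ is closed under subtracting nonnegative functions, so $\pi\ge0$, and we normalize $\pi$ to have mass one. Taking $F$ constant gives $\int F_{\mathbf X,\mathbf L}\,d\pi\ge36\varepsilon^2/\beta$ for all pairs, which contradicts (4). So some finite convex combination lies in $U$. This is the second inequality in (2).

For the first inequality, write $\mathbf R\theta=v+v'$ with $\|v\|\le4\varepsilon$ and $\|v'\|=(\|\mathbf R\theta\|-4\varepsilon)_+$. Then $(\|\mathbf Ly-\mathbf C\theta\|-4\varepsilon)_+\le\|v'+\mathbf L\xi\|$, and $\mathbb E_\xi\|v'+\mathbf L\xi\|^2=F_{\mathbf X,\mathbf L}(\theta)$. ∎

### A.3 Proof of Theorem 4

Call an estimate *bad* if its error exceeds
$$\varrho=4\varepsilon+12\,\varepsilon\,\delta^{-1/(2h)}/\sqrt\beta .$$
By (2) and Markov's inequality, each estimate is bad with probability at most $\delta^{1/h}/4$. The estimates are independent, so $h$ or more are bad with probability at most $\binom{2h-1}{h}4^{-h}\delta\le\delta$.

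Otherwise, at least $h$ estimates lie within $\varrho$ of $\mathbf C\theta$, so the selected ball has radius at most $\varrho$. It contains $h$ estimates, at least one of which is not bad. Its center is therefore within $2\varrho$ of $\mathbf C\theta$. ∎

### A.4 Proof of Proposition 6

Take the distribution of Proposition 3 and write $\mathbb E[\mathbf L\mathbf X]=\sum_x\alpha_x\Phi(x)^\top$, where $\alpha_x$ is the expected total weight on $x$. The sum is finite. By (2) and $\beta\ge\ell$,
$$\|\mathbb E[\mathbf L\mathbf X]-\mathbf C\|\le10\varepsilon,\qquad\|\alpha\|_1\le\sqrt T\,\mathbb E\|\mathbf L\|_F\le\frac{6\varepsilon\sqrt T}{\sigma\sqrt\ell}.$$
If $\alpha=0$, return zero. Otherwise we use Maurey's sampling argument (Pisier, 1981). Draw $T$ independent points with probabilities $|\alpha_x|/\|\alpha\|_1$, and give a drawn point $x$ the weight $\operatorname{sign}(\alpha_x)\|\alpha\|_1/T$.

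The resulting functional $\mathbf L'\mathbf X'$ has mean $\mathbb E[\mathbf L\mathbf X]$. Its mean squared distance from this mean is at most $\|\alpha\|_1^2S\sigma^2/T\le36\varepsilon^2S/\ell$. Fix a realization that satisfies this bound. Its bias is at most $(10+6\sqrt{S/\ell})\varepsilon$.

The noise term has standard deviation $\sigma\|\alpha\|_1/\sqrt T\le6\varepsilon/\sqrt\ell$. With probability $1-\delta$, its size is at most $6\varepsilon\sqrt{2\log(2/\delta)/\ell}\le10\varepsilon$. ∎

## B Separation: Proofs

### B.1 Proof of Theorem 5, part 1

Put $v_b=\|u_b\|^2$, so that $\sum_bv_b\le1$. Let $k=\lceil\log_2(4J/\delta)\rceil$. By (3), $k\le\eta s/256$.

*First batch.* We estimate $v_b$ as in Alon et al. (1999). In each block, query $2k-1$ groups of 64 independent uniform probes. In each group, compute the root mean square of the values $\sqrt D\,y$, and let $m_b$ be the median over the groups. Set
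$$\hat v_b=m_b^2+\frac1J,\qquad n_b=\left\lceil\frac{\eta J}{2}\cdot\frac{\hat v_b}{\sum_{b'}\hat v_{b'}}\right\rceil .$$

*Second batch.* In each stratum of block $b$, query $n_b$ independent uniform sites and average the responses. Let $\hat\psi_i$ be $\sqrt N$ times the sum of these averages over region $i$.

*Budget.* The first batch uses at most $128kJ\le\eta n/2$ queries. The second uses $s\sum_bn_b\le(1+\eta/2)n$.

*Noise.* Let $\tau=1/(n\sqrt N)$. There are at most $2n$ queries. Except with probability $4ne^{-\tau^2/(2\sigma^2)}\le\delta/4$, all noise terms are at most $\tau$ in absolute value. On that event, noise changes each $m_b$ by at most $\sqrt D\,\tau\le J^{-1/2}$. The noise in the second batch changes $\hat\psi$ by at most $n\sqrt N\tau=1$.

*Allocation.* By Lemma 2, $(g^\top u_b)^2$ has mean $v_b$ and variance at most $2v_b^2$. An average of 64 copies leaves $[v_b/2,3v_b/2]$ with probability at most $1/8$. The median of the groups leaves it with probability at most $4^k8^{-k}\le\delta/(4J)$. Outside a further event of probability $\delta/4$, we therefore have, for all $b$,
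$$\sqrt{v_b/2}-J^{-1/2}\le m_b\le\sqrt{3v_b/2}+J^{-1/2}.$$
This gives $v_b/4\le\hat v_b\le3v_b+3/J$. Hence $\sum_b\hat v_b\le6$, and
$$v_b/n_b\le\min\{v_b,\ 48/(\eta J)\}\quad\text{for all }b.\tag{5}$$

*Sampling error.* Condition on a first batch that satisfies (5). Let $\bar u_j$ be the mean of $u$ over stratum $j$. Apart from noise, the error is a sum of independent centered vectors $(\sqrt N/n_b)(u_x-\bar u_j)e_i$, one for each query. Each has norm at most
$$\sqrt{Nv_b}/n_b\le\sqrt{48N/(\eta J)}\le7/s .$$
The covariance of the sum is diagonal, and its $i$-th entry is at most the sum of $v_b/n_b$ over the blocks of region $i$. By (5), its trace is at most $1$ and its norm is at most $\gamma=48/\max(1,\eta p)$.

Apply Lemma 4 with $x=\log(4/\delta)\le\min(3\ell/2,\ s/256)$. Except with probability $\delta/4$, the sampling error is at most $2+\sqrt{3\gamma\ell}+1$.

Adding the noise, we find that with probability at least $1-\delta$,
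$$\|\hat\psi-\mathbf C\theta\|\le4+12\sqrt{(\ell/p)\min(p,1/\eta)}\le13\sqrt{\beta\min(p,1/\eta)}.\qquad∎$$

### B.2 Proof of Theorem 5, part 2

We use rare outliers, as in lower bounds for mean estimation (Devroye et al., 2016). A Gaussian component hides their positions from the probes.

*Prior.* Let $q=1/(1024a^2)$. Draw a uniform stratum $j$, lying in block $b$ and region $i$, and a uniform sign $\zeta$. For the sites $x$ of stratum $j$, draw independent $c_x\in\{-1,0,1\}$ with probabilities $q,\,1-2q,\,q$. Draw $z\sim\mathcal N(0,\mathbf I/(32D))$ on block $b$. Extend $c$ and $z$ by zero, and set
$$\mu=\frac{2a\zeta}{\sqrt N}\,e_j,\qquad u=\frac{4a}{\sqrt N}\,c+z .$$
Let $\mathcal F$ be the event that $\|\theta\|\le1$ and $\|\hat\psi-\mathbf C\theta\|>a$. It suffices to prove the stated lower bound for $\mathbb P(\mathcal F\mid\omega)$, for every seed $\omega$. So fix $\omega$, and with it the design.

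*Undersampled strata.* At most a fraction $1-\eta$ of the strata receive $2h+1$ or more site queries. At most a fraction $4(2h+1)/s\le\eta/2$ of the blocks receive more than $s^2/4$ queries of either kind. Thus, with probability at least $\eta/2$, stratum $j$ receives at most $2h$ site queries and block $b$ receives at most $s^2/4$ queries. Fix such a $j$.

*Two conditional laws.* Choose a set $\mathcal S$ of exactly $2h$ sites of stratum $j$ that includes all its queried sites. Split it into sets $\mathcal S_+$ and $\mathcal S_-$ of size $h$. Consider the events
$$\begin{aligned}\mathcal E_+&=\{\zeta=+1,\ c=0\text{ on }\mathcal S_+,\ c=-1\text{ on }\mathcal S_-\},\\ \mathcal E_-&=\{\zeta=-1,\ c=1\text{ on }\mathcal S_+,\ c=0\text{ on }\mathcal S_-\}.\end{aligned}$$
Each has probability $\frac12(q(1-2q))^h\ge\frac12(33a)^{-2h}$. Write $\mathbb P_\pm$ for the corresponding conditional laws. The law of $\theta$ under $\mathbb P_-$ is its law under $\mathbb P_+$ translated by
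$$\Delta=\frac{4a}{\sqrt N}\,(-e_j,\ \mathbf 1_{\mathcal S}).$$

*The data barely distinguish them.* Translation by $\Delta$ changes the response at no queried site and at no probe outside block $b$. It changes the response at each probe in block $b$ by at most $8ah/\sqrt{ND}$.

List the distinct queries in block $b$. Let $\phi_1,\dots,\phi_Q\in\mathbb R^D$ be the $u$-parts of their features, and let $d_1,\dots,d_Q$ be the changes in their responses. The $\phi_t$ are unit vectors, and their pairwise inner products are at most $2/\sqrt D$ in absolute value. For two probes this is Lemma 2, and the other cases are immediate.

Since $Q\le s^2/4\le\sqrt D/4$, Gershgorin's theorem shows that the Gram matrix of the $\phi_t$ is at least $\mathbf I/2$. So there is $w\in\mathbb R^D$ with $\phi_t^\top w=d_t$ for all $t$ and
$$\|w\|^2\le2\sum_td_t^2\le\frac{32a^2h^2}{s^2D}.$$
Translating $\theta$ by $\Delta$ has the same effect on the data as translating $z$ by $w$. The vector $z$ is independent of $(\zeta,c)$ and of the noise. By Pinsker's inequality, the total variation distance between the two laws of the data is at most
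$$\tfrac12\|w\|\sqrt{32D}\le16ah/s\le1/8 .$$
Consequently,
$$\mathbb P_+(\hat\psi_i\le0)+\mathbb P_-(\hat\psi_i>0)\ge7/8.\tag{6}$$

*The targets are far apart.* Under either law, (3) gives
$$\mathbb E\|\theta\|^2\le\frac{4a^2}N+\frac{16a^2}{N}(h+2qN)+\frac1{32}\le\frac{20a^2h}{N}+\frac1{16}\le\frac18 .$$
Also $(\mathbf C\theta)_i=2a\zeta+Y$, where $Y=N^{-1/2}\sum_xu_x$. The coordinates of $u$ are independent under either law, so
$$\mathbb EY^2\le(4ah/N)^2+\mathbb E\|u\|^2/N\le1/8 .$$
By Markov's inequality, with probability at least $3/4$ under either law we have both $\|\theta\|\le1$ and $|Y|<1$. In that case $\zeta(\mathbf C\theta)_i>2a-1\ge a$, so the corresponding event in (6) implies $\mathcal F$. It follows that
$$\mathbb P_+(\mathcal F)+\mathbb P_-(\mathcal F)\ge\tfrac78-\tfrac12>\tfrac14 .$$
Multiplying the three factors gives
$$\mathbb P(\mathcal F\mid\omega)\ge\frac\eta2\cdot\frac12(33a)^{-2h}\cdot\frac14 .\qquad∎$$

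## C Price of a Fixed Design: Proofs

We first check that $G\ge1$ and $\rho\ge1$. Take $\mathcal H_\kappa=\mathbb R^p$ with coordinate queries and $\mathbf C=\mathbf I$. The zero estimate has error at most one, so both least budgets equal one at $\varepsilon=1$. For $\sigma$ large enough, $r$ queries cannot distinguish $e_1$ from $-e_1$ with error probability $\delta$. Then $e_{\rm fix}(r,\delta)=e_{\rm ad}(1,\delta)=1$.

### C.1 Proof of Theorem 1

*Upper bound.* Let $K\ge16$ and $\Lambda>48^2$, and take $h=\lceil\ell/\log(\Lambda/48^2)\rceil$. Then $24\,\delta^{-1/(2h)}/\sqrt\beta\le K/2$ and $8\le K/2$. Theorem 4 gives
$$G\le2h-1\le1+\frac{2\ell}{\log(\Lambda/48^2)}.\tag{7}$$

*Lower bound.* Let $K\ge16$, and put
$$\eta=\frac1{\log\Lambda},\qquad a=13\sqrt{\Lambda/\eta},\qquad\Lambda'=3\cdot10^6\,\Lambda\log^2\Lambda,\qquad h=\left\lfloor\frac{\ell}{\log\Lambda'}\right\rfloor .$$
Suppose $h\ge1$, and apply Theorem 5 with $\sigma$ small enough for part 1. Its $\varepsilon$ satisfies $K\varepsilon\le a$. Since $16(33a)^2/\eta<\Lambda'$, the failure probability in part 2 exceeds $\Lambda'^{-h}\ge\delta$. Therefore
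$$G\ge\frac{1-\eta}{1+\eta}\left(2\left\lfloor\frac{\ell}{\log\Lambda'}\right\rfloor+1\right).\tag{8}$$
This also holds when $h=0$, because $G\ge1$.

If $K\ge64$, then $\Lambda\ge4096$, and both $\log(\Lambda/48^2)$ and $\log\Lambda'$ are within universal factors of $\log\Lambda$. As $\Lambda\to\infty$, both are $(1+o(1))\log\Lambda$, and $\eta\to0$. The two claims now follow from (7) and (8). ∎

### C.2 Proof of Theorem 2

The upper bound follows from Theorem 4, since $2h-1\le r$.

For the lower bound, put $\eta=1/(4h+1)$ and $a=\delta^{-1/(2h)}/300$. If $a<1$, the claim reduces to $\rho\ge1$. Otherwise, apply Theorem 5 with $\sigma$ small enough for part 1, and let $T=\lfloor(1+\eta)n\rfloor$. Then
$$rT\le2h(1+\eta)n=(1-\eta)(2h+1)n .$$
Since $16(4h+1)\le80^h$, the failure probability in part 2 is at least $80^{-h}(300/33)^{2h}\delta>\delta$. Hence $e_{\rm fix}(rT,\delta)\ge a$, and Theorem 4 then forces $e_{\rm ad}(T,\delta)>0$. Part 1 gives $e_{\rm ad}(T,\delta)\le13\sqrt{\beta\min(p,4h+1)}$. Dividing proves the claim. ∎

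## D Auxiliary Results

The probes come from a dual BCH code. Its properties are classical, and we include the short proof.

**Lemma 2 (Probes).** *Let $D>4$ be a power of two. There is a set $\mathcal G\subset\{\pm1\}^D$ of size $D^2$ such that $|g^\top g'|\le2\sqrt D$ for distinct $g,g'\in\mathcal G$. Moreover, for uniform $g\in\mathcal G$ and every $u\in\mathbb R^D$,*
$$\mathbb E(g^\top u)^2=\|u\|^2,\qquad\mathbb E(g^\top u)^4\le3\|u\|^4 .$$

*Proof.* Index the coordinates by the field $\mathbb F_D$. Let $\chi(x)=(-1)^{\operatorname{tr}x}$, where $\operatorname{tr}$ is the trace to $\mathbb F_2$. Take $g(x)=\chi(\alpha x+\alpha'x^3)$ for $\alpha,\alpha'\in\mathbb F_D$.

The inner product of two vectors with different indices has the form $A=\sum_x\chi(\alpha x+\alpha'x^3)$ with $(\alpha,\alpha')\ne0$. It vanishes if $\alpha'=0$. Otherwise, using $\chi(t)=\chi(t^2)$,
$$A^2=\sum_z\chi(\alpha z+\alpha'z^3)\sum_x\chi\big((\alpha'z+\alpha'^2z^4)x^2\big)\le4D,$$
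because the inner sum vanishes for all but at most four values of $z$.

Next, $\mathbb E\,g(x_1)g(x_2)=\mathbf 1\{x_1=x_2\}$. Similarly, $\mathbb E\prod_{t=1}^4g(x_t)$ is the indicator of $\sum_tx_t=\sum_tx_t^3=0$. Suppose these equations hold, and put $w=x_1+x_2=x_3+x_4$. If $w=0$, the four points form two equal pairs. If $w\ne0$, the identity $x_1^3+x_2^3=w^3+wx_1x_2$ gives $x_1x_2=x_3x_4$, so $\{x_1,x_2\}=\{x_3,x_4\}$. The second and fourth moments are therefore those of independent signs. ∎

**Lemma 3 (Laurent and Massart, 2000, Lemma 1).** *If $\vartheta\sim\mathcal N(0,\mathbf\Sigma)$ and $x>0$, then*
$$\mathbb P\Big(\|\vartheta\|^2>\operatorname{Tr}\mathbf\Sigma+2\sqrt{x\operatorname{Tr}\mathbf\Sigma^2}+2x\|\mathbf\Sigma\|\Big)\le e^{-x}.$$

The finite-dimensional statement extends to trace-class $\mathbf\Sigma$ by monotone convergence.

**Lemma 4 (Klein and Rio, 2005, Theorem 1.1).** *Let $Z$ be the norm of a sum of independent centered vectors in $\mathbb R^p$, each of norm at most $B$. Suppose the covariance of the sum has operator norm at most $\gamma$. Then, for $t>0$,*
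$$\mathbb P(Z\ge\mathbb EZ+t)\le\exp\left(-\frac{t^2}{2(\gamma+2B\,\mathbb EZ)+3Bt}\right).$$
*In particular, $Z\le2\,\mathbb EZ+\sqrt{2\gamma x}+4Bx$ with probability at least $1-e^{-x}$.*

The last claim follows by taking $t=\sqrt{2(\gamma+2B\,\mathbb EZ)x}+3Bx$ and using $2\sqrt{Bx\,\mathbb EZ}\le\mathbb EZ+Bx$.
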